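\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathrsfs}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Additive or Isolated:\\ A Complete Classification of Regret Transfer from Ranking Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When binary relevance labels are independent, the standard ranking metrics share an optimal ranking, and regret in one can be bounded by regret in another. We determine which relations of this kind survive when a query may come from either of two hidden user types. For every list length $n\ne4$, every monotone ranking metric is \textbf{additive}, meaning a generalized DCG, or \textbf{isolated}: the only objectives that its optimal rankings always optimize are its own rescalings. The objective may be any function of the ranking and the labels, and the label distribution may be arbitrarily close to independent. For $n=4$ there is exactly one exceptional family. We also determine the regret transfer function from a non-additive metric to every target, up to a factor that does not depend on the target. As a consequence, no surrogate loss, convex or not, is consistent for two non-proportional monotone metrics on $n\neq4$ items, unless both are additive with the same gain.
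\end{abstract}

\section{Introduction}

A ranking system is usually trained with one objective, selected with a second and judged by a third. The theory of \textbf{Bayes-consistency} relates the training loss to the selection metric \cite{bartlett,ravikumar}. It does not say whether a ranker that is optimal for the selection metric is good for anything else.

Pu, Lian and Chen \cite{pu} formulated this second problem in terms of \textbf{Bayes-optimal sets} and a \textbf{regret transfer function}. They group metrics as pointwise, pairwise or listwise. They argue that NDCG, MAP, MRR and AUC have the same optimal predictors, and that deeper cutoffs control shallower ones. In their model, labels are independent given the features. This assumption fails when the ranker cannot observe something that affects several labels at once, such as the intent of the user. Individual examples of the resulting conflicts have long been known \cite{robertson,chenkarger}, but they do not tell a designer which pairs of metrics are safe.

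We therefore ask: \emph{for which pairs $A,B$ does small regret in $A$ force small regret in $B$, once labels may be slightly dependent?} We answer this for every monotone ranking metric $A$ and every objective $B$.
\begin{itemize}
\item \textbf{A dichotomy.} For $n\neq4$, a metric is a position-weighted sum of item gains, or it controls nothing but its own rescalings (Theorem~\ref{thm:main}). Two hidden user types suffice for this conclusion, and one does not. We also find all exceptions at $n=4$ (Theorem~\ref{thm:four}).
\item \textbf{The transfer function.} For a non-additive source, the elementary bound obtained by approximating $B$ with a multiple of $A$ is optimal up to a factor independent of $B$ (Theorem~\ref{thm:stable}). For an additive source we describe all controlled targets (Theorem~\ref{thm:additive}).
\item \textbf{Joint consistency.} We characterize the pairs of metrics that always share an optimal ranking (Corollary~\ref{cor:joint}). Among AUC, NDCG, MAP and MRR, all twelve transfers fail by a margin that does not vanish with $n$ (Proposition~\ref{prop:floors}).
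\end{itemize}
Table~\ref{tab:summary} summarizes the case in which the target is also a ranking metric.

\begin{table}[h]
\centering
\caption{When zero regret transfers between nontrivial monotone metrics ($n\ne4$).}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Source & Additive target & Non-additive target\\
\midrule
Additive & Same gain and no new active gap & Never\\
Non-additive & Never & Only for rescalings of the source\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Consistency for Ranking Metrics}

Regression on suitable gains is consistent for DCG and NDCG \cite{cossock,ravikumar}. Calauz\`enes, Usunier and Gallinari \cite{cug} showed that no convex loss of item scores is calibrated for average precision or expected reciprocal rank. Related obstructions appear in \cite{duchi,ramaswamy}.

The closest result to ours is due to Calauz\`enes and Usunier \cite{cu}. They characterize the ranking losses that are optimized by sorting expected utilities, show that these have a generalized DCG form, and show that convex score-based methods reach no others. In our language, this describes the metrics controlled by an \emph{additive} source. It leaves open whether a non-convex method could serve two non-additive metrics at once, and what a non-additive metric controls. We settle both questions.

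\subsection{Relationships between Evaluation Metrics}

Besides \cite{pu}, regret comparisons are known for particular pairs of tasks. Examples are bipartite ranking and classification \cite{narasimhan}, and the Hamming and subset losses under label dependence \cite{dembczynski}. Cooper's counterexample to the probability ranking principle, reported by Robertson \cite{robertson}, already uses two user types. Our theorem shows that two types separate every pair of objectives that any distribution separates, provided the source is a monotone metric and $n\ne4$.

The proof uses ideas from the Minkowski decomposition of polytopes. Edge dilation ratios go back to Shephard \cite{shephard}. Their propagation through triangles, parallelograms and affinely independent cycles is standard \cite{kallay,py,pp}, and Lemma~\ref{lem:cycles} restates it. Classification theorems are known for $0/1$-polytopes \cite{hps} and for inscribed polytopes whose normal fan is the braid fan \cite{ms}. The polytope of a general ranking metric belongs to neither class. The new step is to show that any local failure of additivity forces rigidity of the whole polytope, using only ties that occur under two user types.

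\section{Preliminaries}

A query has $n\ge2$ items with labels $y\in\Y^n$, where $\Y=\{0,\dots,y_{\max}\}$ and $y_{\max}\ge1$. A ranking is a permutation $\sigma\in\Sym_n$, with item $\sigma(i)$ at position $i$. For $f:\Y^n\to\R$, put
\[
(\sigma f)(y)=f(y_{\sigma(1)},\dots,y_{\sigma(n)}).
\]
This is a left action of $\Sym_n$. We write $s_i$ for the transposition $(i\ \ i{+}1)$.

\subsection{Metrics and Targets}

A \emph{target} is any real function $B(\sigma,y)$, with larger values preferred. It may include item prices, a fixed re-ranking step, or the expected utility of any randomized decision computed from $\sigma$. It is \emph{trivial} if it does not depend on $\sigma$.

\begin{definition}[Monotone Metric]
A \emph{ranking metric} is a target of the form $A(\sigma,y)=(\sigma a)(y)$. Its \emph{swap gain} at gap $i\in\{1,\dots,n-1\}$ is the function $e_i=a-s_ia$. The metric is \emph{monotone} if $e_i(y)\ge0$ whenever $y_i>y_{i+1}$. Gap $i$ is \emph{active} if $e_i$ is not identically zero.
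\end{definition}

\begin{definition}[Additive Metric]
A \emph{gain} is a family $g_1,\dots,g_n:\Y^n\to\R$ with $\sigma g_p=g_{\sigma(p)}$. A ranking metric is \emph{additive} if, for some gain and some weights $\omega_1\ge\dots\ge\omega_n$,
\[
A(\sigma,y)=\sum_{i=1}^n\omega_i\,g_{\sigma(i)}(y)+h(y).
\]
\end{definition}

A gain may depend on the whole label vector, so normalization is allowed. Precision, recall, AUC and NDCG are additive. MAP and MRR are monotone but not additive (Appendix~\ref{app:metrics}).

\subsection{Bayes-Optimality and Regret}

For a law $P$ on $\Y^n$, let
\[
\Reg_B(\sigma;P)=\max_\tau\E_PB(\tau,y)-\E_PB(\sigma,y).
\]
A ranking with zero regret is \emph{$B$-optimal}.

\begin{definition}[Two-Type Laws]
A \emph{two-type law} is a mixture of two product laws on $\Y^n$. A class $\PP$ of laws is \emph{rich} if, for some $\delta>0$, it contains every two-type law within total variation distance $\delta$ of the uniform law.
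\end{definition}

Under a two-type law, the labels are independent given one hidden bit. Throughout, $\PP$ is a fixed rich class. It may be the class of all laws.

\subsection{Regret Transfer}

\begin{definition}[Transfer and Control]
Adapting \cite{pu}, define
\[
\Psi_{A\to B}(\varepsilon)=\sup\{\Reg_B(\sigma;P):\ P\in\PP,\ \sigma\in\Sym_n,\ \Reg_A(\sigma;P)\le\varepsilon\}.
\]
We say that $A$ \emph{controls} $B$ if $\Psi_{A\to B}(0)=0$. We call $A$ \emph{isolated} if it controls only its \emph{rescalings}, the targets $\lambda A(\sigma,y)+h(y)$ with $\lambda\ge0$.
\end{definition}

These definitions concern one query. Our upper bounds are minima of affine functions of $\varepsilon$, so they also hold for regrets averaged over queries.

\section{Main Results}

\subsection{The Dichotomy}

\begin{theorem}[Additive or Isolated]\label{thm:main}
Let $n\ne4$. Every monotone ranking metric that is not additive is isolated.
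\end{theorem}

For example, optimality for MAP does not guarantee optimality for a truncated MAP, for the precision of the first item, or for any other objective except MAP itself. Since targets are arbitrary, a post-processing of the ranking helps only if the composite objective is again a rescaling of MAP.

Two types are necessary. Under a binary product law with means $\eta$, moving item $p$ above its neighbor $q$ changes a monotone metric by $\eta_p-\eta_q$ times a nonnegative factor. For MAP and NDCG this factor is always positive. On product laws they therefore control each other.

The condition on $n$ is also necessary.

\begin{theorem}[The Exception]\label{thm:four}
Let $n=4$. A non-additive monotone metric fails to be isolated if and only if
\begin{equation}\label{eq:exception}
A(\sigma,y)=\alpha\,c_{\{\sigma(1),\sigma(2)\}}(y)+\beta\,c_{\{\sigma(1),\sigma(3)\}}(y)+h(y),\qquad\alpha>\beta>0,
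\end{equation}
for functions $c_S$ indexed by pairs of items and satisfying $\sigma c_S=c_{\sigma(S)}$.
\end{theorem}

Thus $2\max(y_1,y_2)+\max(y_1,y_3)$ controls $\max(y_1,y_2)$ on four items, but not on five.

\textit{Remark.} The vertices of a Minkowski summand of $\mathrm{conv}\{\sigma a:\sigma\in\Sym_n\}$ define a target that $A$ controls. So for $n\ne4$ this polytope is an affine image of a permutohedron, or it is Minkowski indecomposable.

Both theorems are proved in Appendices~\ref{app:ties}--\ref{app:main}. The proof takes a shortest interval of positions on which additivity fails. It shows that every controlled target is proportional to $A$ there, and then extends the proportionality one position at a time. The family \eqref{eq:exception} is the only obstruction to the first step, and a fifth position removes it.

\subsection{Regret Transfer Results}

Let $\|B\|=\max_{y,\sigma,\tau}\bigl(B(\sigma,y)-B(\tau,y)\bigr)$. If $B$ is uniformly close to a multiple of $A$, then regret transfers approximately. For a non-additive source, this is the only way in which it can.

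\begin{theorem}[Non-Additive Sources]\label{thm:stable}
Let $n\ne4$ and let $A$ be monotone and not additive. There is $\kappa=\kappa(A,\PP)>0$ such that, for every target $B$ and every $0\le\varepsilon\le\|A\|$,
\[
\kappa\,\min_{\lambda\ge0}\bigl(\lambda\varepsilon+\|B-\lambda A\|\bigr)\ \le\ \Psi_{A\to B}(\varepsilon)\ \le\ \min_{\lambda\ge0}\bigl(\lambda\varepsilon+\|B-\lambda A\|\bigr).
\]
\end{theorem}

The additive case is the easier half of the classification. Its statement for ranking metrics is close to that of \cite{cu}.

\begin{theorem}[Additive Sources]\label{thm:additive}
Let $A$ be nontrivial, monotone and additive. Then $A$ controls $B$ if and only if there are numbers $\lambda(\sigma,i)\ge0$ with
\begin{equation}\label{eq:edges}
B(\sigma,y)-B(\sigma s_i,y)=\lambda(\sigma,i)\bigl(A(\sigma,y)-A(\sigma s_i,y)\bigr)\quad\text{for all }\sigma,i,y.
\end{equation}
In that case $\Psi_{A\to B}(\varepsilon)\le C\varepsilon$, with equality for small $\varepsilon$, where $C$ is the largest $\lambda(\sigma,i)$ at an active gap. If $B$ is a ranking metric, \eqref{eq:edges} holds exactly when $B$ is additive with the same gain and every gap active for $B$ is active for $A$.
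\end{theorem}

Proofs are in Appendix~\ref{app:transfer}.

\subsection{Joint Consistency and the Standard Metrics}

\begin{corollary}[Joint Optimality]\label{cor:joint}
Let $n\ne4$. Two nontrivial monotone metrics have a common optimal ranking under every $P\in\PP$ if and only if they are rescalings of each other or are additive with a common gain. For any other pair, no surrogate loss and decoder are Bayes-consistent for both on $\PP$.
\end{corollary}

\begin{proof}
If a common optimum always exists, the monotone metric $A+B$ controls both $A$ and $B$. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:additive} to $A+B$. Conversely, sorting the expected gains optimizes all additive metrics with that gain.

If a surrogate is consistent for both metrics, decode a minimizing sequence of its risk under $P$. Both regrets tend to zero. There are finitely many rankings, so both regrets are eventually zero.
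\end{proof}

No convexity, smoothness or dimension bound is assumed for the surrogate.

\begin{corollary}[Standard Metrics]\label{cor:standard}
Let $n\ge5$ and let labels be binary. Consider AUC, NDCG, MAP and MRR, together with P@$k$, R@$k$, NDCG@$k$, MAP@$k$ and MRR@$k$ for all $2\le k\le n-2$. No metric in this list controls another.
\end{corollary}

The proof is in Appendix~\ref{app:standard}. For these metrics, none of the equivalences or cutoff inclusions in \cite{pu} extends beyond independence to a rich class.

\section{Explicit Regret Floors}

\subsection{Two-Type Examples}

The general theorems show that $\Psi_{A\to B}(0)$ is positive. For the four main metrics it stays bounded away from zero as the list grows.

\begin{proposition}\label{prop:floors}
Let $\PP$ contain all two-type laws on $\{0,1\}^n$. Then $\liminf_{n\to\infty}\Psi_{A\to B}(0)$ is at least the corresponding entry of Table~\ref{tab:floors}.
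\end{proposition}

\begin{table}[h]
\centering
\caption{Lower bounds on the limiting regret floor. All four metrics take values in $[0,1]$.}
\label{tab:floors}
\begin{tabular}{lcccc}
\toprule
Source $\backslash$ Target & AUC & NDCG & MAP & MRR\\
\midrule
AUC & -- & $1/2$ & $1/2$ & $1/4$\\
NDCG & $1$ & -- & $(1-\ln2)/2$ & $1/4$\\
MAP & $1$ & $0.003$ & -- & $1/4$\\
MRR & $1$ & $1$ & $1$ & --\\
\bottomrule
\end{tabular}
\end{table}

The laws are given in Appendix~\ref{app:standard}. The entries equal to $1$ are optimal. We do not claim that the others are.

\subsection{Discussion}

The results are worst-case statements over label laws, and two metrics may still agree well on a given data set. The constant $\kappa$ in Theorem~\ref{thm:stable} is not explicit and may decrease with $n$. The results also concern a single output ranking. A model of the full label law can be decoded separately for each metric, but the decoded rankings will in general differ.

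\section{Conclusion}

Once labels may depend on one hidden bit, regret transfer is governed by additivity and by the choice of gain. Apart from one family on four items, an offline metric can certify a different online metric only if both are additive with the same gain, including its normalization. A non-additive online metric has no exact proxy among monotone metrics other than its own rescalings.

\begin{thebibliography}{99}
\bibitem{bartlett} P.~Bartlett, M.~Jordan and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 2006.
\bibitem{ravikumar} P.~Ravikumar, A.~Tewari and E.~Yang. On NDCG consistency of listwise ranking methods. \emph{AISTATS}, 2011.
\bibitem{pu} Y.~Pu, D.~Lian and E.~Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
\bibitem{robertson} S.~Robertson. The probability ranking principle in IR. \emph{Journal of Documentation}, 1977.
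\bibitem{chenkarger} H.~Chen and D.~Karger. Less is more: Probabilistic models for retrieving fewer relevant documents. \emph{SIGIR}, 2006.
\bibitem{cossock} D.~Cossock and T.~Zhang. Subset ranking using regression. \emph{COLT}, 2006.
\bibitem{cug} C.~Calauz\`enes, N.~Usunier and P.~Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. \emph{NeurIPS}, 2012.
\bibitem{duchi} J.~Duchi, L.~Mackey and M.~Jordan. The asymptotics of ranking algorithms. \emph{Annals of Statistics}, 2013.
\bibitem{ramaswamy} H.~Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 2016.
\bibitem{cu} C.~Calauz\`enes and N.~Usunier. On ranking via sorting by estimated expected utility. \emph{NeurIPS}, 2020.
\bibitem{narasimhan} H.~Narasimhan and S.~Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{NeurIPS}, 2013.
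\bibitem{dembczynski} K.~Dembczy\'nski, W.~Waegeman, W.~Cheng and E.~H\"ullermeier. On label dependence and loss minimization in multi-label classification. \emph{Machine Learning}, 2012.
\bibitem{shephard} G.~Shephard. Decomposable convex polyhedra. \emph{Mathematika}, 1963.
\bibitem{kallay} M.~Kallay. Indecomposable polytopes. \emph{Israel Journal of Mathematics}, 1982.
\bibitem{py} K.~Przes{\l}awski and D.~Yost. More indecomposable polyhedra. arXiv:1607.00643, 2016.
\bibitem{pp} A.~Padrol and G.~Poullot. The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307, 2025.
\bibitem{hps} A.~Higashitani, A.~Padrol and R.~Sanyal. Indecomposability of 0/1-polytopes. arXiv:2605.22594, 2026.
\bibitem{ms} S.~Manecke and R.~Sanyal. Inscribable fans I. arXiv:2012.07724, 2020.
\end{thebibliography}

\appendix

\section{Definitions of the Standard Metrics}\label{app:metrics}

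Let labels be binary and put $n^+=\sum_iy_i$. When $n^+\in\{0,n\}$ the ranking is irrelevant, and any convention may be used. Untruncated metrics have $k=n$.

\subsection{Additive Metrics}

Let $Z_j=\sum_{i\le j}1/\log_2(i+1)$. The following metrics have gain $g_p=\gamma(n^+)\,y_p$.
\begin{center}
\begin{tabular}{lll}
\toprule
Metric & $\omega_i$ & $\gamma(n^+)$\\
\midrule
P@$k$ & $\mathbb I(i\le k)/k$ & $1$\\
R@$k$ & $\mathbb I(i\le k)$ & $1/n^+$\\
AUC & $n-i$ & $1/(n^+(n-n^+))$\\
NDCG@$k$ & $\mathbb I(i\le k)/\log_2(i+1)$ & $1/Z_{\min(n^+,k)}$\\
\bottomrule
\end{tabular}
\end{center}
For AUC the offset is $h=-\binom{n^+}{2}\gamma(n^+)$. For the others it is zero.

\subsection{Non-Additive Metrics}

With $r_i=\mathbb I(i\le k)/i$, the metrics MAP@$k$ and MRR@$k$ are
\[
a(y)=\frac{1}{\min(n^+,k)}\sum_ir_iy_i\sum_{j\le i}y_j
\qquad\text{and}\qquad
a(y)=\sum_ir_iy_i\prod_{j<i}(1-y_j).
\]
At labels with $(y_i,y_{i+1})=(1,0)$, their swap gains are
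\begin{equation}\label{eq:swap}
\frac{(r_i-r_{i+1})\bigl(1+\sum_{j<i}y_j\bigr)}{\min(n^+,k)}
\qquad\text{and}\qquad
(r_i-r_{i+1})\prod_{j<i}(1-y_j).
\end{equation}
So both are monotone. For an additive metric, $e_2$ is a multiple of $g_2-g_3$ and is unchanged when $y_1$ and $y_4$ are exchanged. Hence neither metric is additive when $k\ge2$ and $n\ge4$.

\section{Proofs}

Fix a nontrivial monotone metric $A(\sigma,\cdot)=\sigma a$. Trivial metrics are additive, so nothing is lost. Let $V$ be the space of real functions on $\Y^n$. We identify a target $B$ with the family $b_\sigma=B(\sigma,\cdot)\in V$.

\subsection{From Two-Type Laws to Linear Functionals}\label{app:ties}

Let $\E_0$ denote expectation under the uniform law, and let $\one_p$ be the $p$th unit vector. Define $T:V\to\R^n$ by
\[
(Tf)_p=\E_0\bigl[f(y)(y_p-y_{\max}/2)\bigr].
\]
Then $T\sigma f=\sigma Tf$, where $\sigma\one_p=\one_{\sigma(p)}$. Put $w=Ta$ and $\Delta_i=w_i-w_{i+1}$. Since $\Delta_i=\frac12\E_0[e_i(y)(y_i-y_{i+1})]$, monotonicity gives
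\begin{equation}\label{eq:basic}
Te_i=\Delta_i(\one_i-\one_{i+1}),\qquad\Delta_i\ge0,\qquad\Delta_i>0\iff\text{gap $i$ is active}.
\end{equation}
The stabilizer of $w$ is therefore generated by the inactive $s_i$. It follows that $\sigma a=\tau a$ if and only if $\sigma w=\tau w$. We call the functions $\sigma a$ \emph{vertices}. The points $\sigma w$ lie on a sphere, so no three distinct vertices are collinear.

A \emph{probe} is a linear functional
\[
\varphi_{u,Q}(f)=\langle u,Tf\rangle+\E_Qf,
\]
where $u\in\R^n$ and $Q$ is a product law of full support. A \emph{maximizer} of $\varphi$ is a ranking that maximizes $\varphi(\sigma a)$. The set of probes is closed under relabeling the items.

If $f\ne0$, then $\E_Qf$ is a nonzero polynomial in the marginals of $Q$. Thus it cannot vanish on an open set of product laws. Moreover, a single $Q$ can make finitely many such expectations nonzero.

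For small $t\ge0$, let $R_t$ be the product law with marginals $(1+tu_p(y_p-y_{\max}/2))/|\Y|$. Put $P_t(u,Q)=(1-t)R_t+tQ$. For bounded $u$ and small $t$, this law belongs to $\PP$, and
\begin{equation}\label{eq:expand}
\E_{P_t(u,Q)}f=(1-t)\E_0f+t\,\varphi_{u,Q}(f)+O(t^2).
\end{equation}
Note that $\E_0\sigma a$ does not depend on $\sigma$. Taking $u=\sigma w$ and $Q$ uniform gives the following fact.
\begin{itemize}
\item[(F)] For each $\sigma$ there is a continuous path $P_t\in\PP$, starting at the uniform law, such that for small $t>0$ the $A$-optimal rankings are exactly the $\tau$ with $\tau a=\sigma a$.
\end{itemize}

Let $\TT$ be the vector space of targets that \emph{preserve ties}, meaning that $\varphi(b_\sigma)=\varphi(b_\tau)$ whenever $\sigma$ and $\tau$ maximize a probe $\varphi$. It contains $A$ and the trivial targets. It is closed under the relabeling $b\mapsto(\pi^{-1}b_{\pi\sigma})_\sigma$. Define the seminorm
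\[
N(B)=\sup\{|\E_P(b_\sigma-b_\tau)|:\ P\in\PP,\ \sigma\text{ and }\tau\text{ are $A$-optimal under }P\}.
\]
Clearly $N(B)\le\Psi_{A\to B}(0)$.

\begin{lemma}\label{lem:ties}
If $N(B)=0$, then $b\in\TT$.
\end{lemma}

\begin{proof}
All rankings are $A$-optimal under the uniform law, so $\E_0b_\sigma$ is independent of $\sigma$. Let $\sigma,\tau$ maximize $\varphi_{u,Q}$. For $0<s\le1$, put $u_0=u+s\,\sigma w$ and $u_1=u+s\,\tau w$. Then $\sigma a$ is the only maximizing vertex of $\varphi_{u_0,Q}$. By \eqref{eq:expand}, $\sigma$ is $A$-optimal under $P_t(u_0,Q)$ for small $t$. The same holds for $\tau$ and $u_1$.

For $u'$ on the segment $[u_0,u_1]$, let $\beta(u')$ be the expected value of $B$ at an $A$-optimal ranking under $P_t(u',Q)$. This is well defined because $N(B)=0$. The segment is covered by the finitely many closed sets on which a given ranking is optimal. On each of them, $\beta$ equals a polynomial with gradient $O(t)$. So $\beta$ is continuous and piecewise polynomial, and
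\[
|\beta(u_0)-\beta(u_1)|\le Cts
\]
with $C$ independent of $s$ and $t$. Divide by $t$, let $t\to0$, and then let $s\to0$.
\end{proof}

\subsection{Windows and Walls}

A \emph{window} is an interval $I$ of positions. Its gaps are the $i$ with $i,i+1\in I$. Let $\Sym_I$ be the group of permutations that fix every position outside $I$.

\textbf{Localization.} Let $u^I$ be constant on $I$ and strictly decreasing across every other gap. By the rearrangement inequality, $\langle u^I,\sigma w\rangle$ is maximal exactly at the vertices in $\Sym_Ia$. So for large $K$, the probe $\varphi+K\langle u^I,T\cdot\rangle$ is maximized exactly at the vertices that maximize $\varphi$ within $\Sym_Ia$.

In particular, if $b\in\TT$ and $\sigma,\tau$ maximize $\varphi$ within $\Sym_I$, then $\varphi(b_\sigma)=\varphi(b_\tau)$. Indeed, the equality for the modified probe holds for all large $K$ and is affine in $K$. We may therefore argue inside a window, and we then renumber its positions and items as $1,\dots,m$.

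\textbf{Mirror symmetry.} Through Appendix~\ref{app:minimal}, monotonicity is used only through \eqref{eq:basic}. That property and the set of probes are preserved if we number positions and items backwards and replace $T$ by $-T$. So every statement has a left--right mirror image.

A \emph{wall} is a pair of distinct vertices that are the only maximizing vertices of some probe. The image of a wall under a permutation is a wall. If gap $i$ is active, we can choose $u$ to tie $a$ with $s_ia$. By localization to $\{i,i+1\}$, each pair $\{\sigma a,\sigma s_ia\}$ is then a wall. We call it a \emph{gap-$i$ wall}.

\begin{lemma}\label{lem:walls}
Let $b\in\TT$. If $\sigma a=\tau a$, then $b_\sigma=b_\tau$. If $\{\sigma a,\tau a\}$ is a wall, then $b_\sigma-b_\tau=\lambda(\sigma a-\tau a)$ for a real number $\lambda$, called the \emph{ratio} of the wall.
\end{lemma}

\begin{proof}
Put $d=\sigma a-\tau a$ and $d'=b_\sigma-b_\tau$. If $d=0$, both rankings are maximizers for an open set of pairs $(u,Q)$, and $\varphi_{u,Q}(d')=0$ there. Varying $u$ gives $Td'=0$. Varying $Q$ then gives $d'=0$.

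For a wall we have $Td\ne0$. Near the defining probe, $\varphi(d)=0$ implies that both rankings are maximizers, and hence that $\varphi(d')=0$. Varying $u$ gives $Td'=\lambda Td$ for some $\lambda$. For each nearby $Q$ there is a nearby $u$ with $\varphi_{u,Q}(d)=0$. Then $\E_Q(d'-\lambda d)=\varphi_{u,Q}(d'-\lambda d)=0$. Thus $d'=\lambda d$.
\end{proof}

Two active gaps with $|i-j|\ge2$ give \emph{squares} of walls $\sigma a,\ \sigma s_ia,\ \sigma s_is_ja,\ \sigma s_ja$. Call the pair $(i,j)$ \emph{twisted} if $(1-s_i)(1-s_j)a\ne0$. The \emph{Johnson graph} joins two $k$-subsets of a finite set when they share $k-1$ elements.

\begin{lemma}\label{lem:cycles}
Let $b\in\TT$.
\begin{enumerate}
\item[(a)] A cycle of walls with affinely independent vertices has a single ratio. This includes every triangle of walls.
\item[(b)] Opposite sides of a square have equal ratios. For a twisted pair, all four ratios are equal.
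\item[(c)] Let $c_S$ be distinct vectors indexed by a Johnson graph, with no three collinear. If $f_S-f_{S'}$ is a multiple of $c_S-c_{S'}$ on every edge, then $f_S=\theta c_S+f_0$ for some $\theta$ and $f_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The edge vectors $d_j$ of the cycle satisfy $\sum\lambda_jd_j=0$. Their only linear relations are the multiples of $\sum d_j=0$.

(b) The image of a square under $T$ is a rectangle. So the only possible affine dependence among its vertices is $\sigma(1-s_i)(1-s_j)a=0$. If the pair is twisted, apply (a). Otherwise the square is a parallelogram, and $\sum\lambda_jd_j=0$ equates opposite ratios.

(c) As in (a), the multiples agree on each triangle. Two edges at $S$ lie in a common triangle if they remove the same element or add the same element. Any two edges at $S$ are linked by at most two such steps, and the graph is connected.
\end{proof}

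\subsection{Flat and Rigid Windows}

Let $L_I=\mathrm{span}\{\sigma a-a:\sigma\in\Sym_I\}$. This is also the span of the functions $\sigma e_i$, for $\sigma\in\Sym_I$ and $i$ a gap of $I$. Call $I$ \emph{flat} if $\dim L_I\le|I|-1$. A window with at most $|I|$ vertices is flat. This covers windows with no active gap, and windows whose only active gap is the first or the last.

Suppose that $I$ has an active gap. Then $TL_I$ consists of all zero-sum vectors supported on $I$. So $I$ is flat exactly when $T$ is injective on $L_I$. In that case, let $g_p\in L_I$ be the preimage of $\one_p-|I|^{-1}\sum_{q\in I}\one_q$. By \eqref{eq:basic},
\begin{equation}\label{eq:flat}
\sigma g_p=g_{\sigma(p)}\quad(\sigma\in\Sym_I),\qquad e_i=\Delta_i(g_i-g_{i+1})\quad(i\text{ a gap of }I).
\end{equation}
Hence $a-\sum_{i\in I}w_ig_i$ is $\Sym_I$-invariant. In particular, \emph{if $[1,n]$ is flat, then $A$ is additive}.

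Call $I$ \emph{rigid} if for every $b\in\TT$ there is $\lambda$ such that $b_\sigma-\lambda\sigma a$ is constant on $\Sym_I$. Equivalently, all gap walls within $\Sym_I$ have one ratio. By relabeling, the same then holds on each coset $\pi\Sym_I$, with $\lambda$ depending on the coset.

If $I$ has exactly one active gap, its vertices correspond to the sets of items above that gap. Its gap walls form a Johnson graph, so it is rigid by Lemma~\ref{lem:cycles}(c).

\begin{lemma}[Last-Item Targets]\label{lem:last}
Let $I=[1,m]$ with $m\ge3$. Suppose that some $b\in\TT$ satisfies $b_\sigma=z_{\sigma(m)}$ on $\Sym_I$, where the $z_p$ are not all equal. Then $I$ is flat.
\end{lemma}

\begin{proof}
\emph{Step 1: a gain.} By Lemma~\ref{lem:walls}, gap $m-1$ is active. For $\sigma(m-1)=p$ and $\sigma(m)=q$, we have $z_q-z_p=\lambda_\sigma\,\sigma e_{m-1}$. Applying $T$ gives
\[
Tz_q-Tz_p=\lambda_\sigma\Delta_{m-1}(\one_p-\one_q).
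\]
So $\lambda_\sigma$ depends only on $\{p,q\}$. Summing around triples of items shows that it is a constant $\lambda$, and $\lambda\ne0$.

Let $\bar z$ be the mean of the $z_p$, and put $g_p=(\bar z-z_p)/(\lambda\Delta_{m-1})$. Then
\[
\sigma e_{m-1}=\Delta_{m-1}\bigl(g_{\sigma(m-1)}-g_{\sigma(m)}\bigr)\qquad(\sigma\in\Sym_I).
\]
Since $\sum g_p=0$, it follows that $\sigma g_p=g_{\sigma(p)}$ and $Tg_p=\one_p-m^{-1}\sum_{q\in I}\one_q$.

Put $a'=a-\sum_{i\in I}w_ig_i$. The vector $Ta'$ is constant on $I$. Fix $Q$ so that distinct functions $\sigma a'$ have distinct expectations. As $u$ varies, the vector with entries $x_p=\varphi_{u,Q}(g_p)$ ranges over all zero-sum vectors. Up to terms independent of $\sigma\in\Sym_I$,
\[
\varphi(\sigma a)=\sum_{i\in I}w_ix_{\sigma(i)}+\E_Q\sigma a',\qquad\varphi(b_\sigma)=-\lambda\Delta_{m-1}\,x_{\sigma(m)}.
\]
Thus all maximizers in $\Sym_I$ have the same value of $x_{\sigma(m)}$.

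\emph{Step 2: if $x_q=\min_px_p$, then some maximizer ends with $q$.} Consider the open convex set of $x$ for which $q$ is the unique minimum. It is covered by two relatively closed sets. On the first, some maximizer ends with $q$. On the second, some maximizer ends with another item. By Step 1 they are disjoint. The first contains the vectors with sufficiently widely spaced entries, because $w_{m-1}>w_m$. By connectedness it is the whole set. The claim follows by taking limits.

\emph{Step 3: $a'$ is invariant.} We show by downward induction on $j$ that $\Sym_{[j,m]}$ fixes $a'$. The case $j=m$ is trivial. Let $H$ be the stabilizer of $a'$ in $\Sym_{[j,m]}$. Take
\[
x_1\gg\dots\gg x_j=x_{j+1}=\dots=x_m.
\]
The maximizing vertices lie in $\Sym_{[j,m]}a$. On that group the objective is $\E_Q\sigma a'$ plus a constant, so its maximizers form a single coset of $H$. A vertex determines its last item, since $w_{m-1}>w_m$. By Step 2, the coset therefore contains a ranking ending with each $q\in[j,m]$. Hence $H$ is transitive on $[j,m]$. By induction it also contains the point stabilizer $\Sym_{[j+1,m]}$, so $H=\Sym_{[j,m]}$.

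Taking $j=1$ gives $L_I\subseteq\mathrm{span}(g_p)$, which has dimension $m-1$.
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
Let $[1,m]$ be non-flat. If $[1,m-1]$ is rigid and has an active gap $i\le m-3$, then $[1,m]$ is rigid. Consequently, if any window is rigid and non-flat, then the full window is rigid.
\end{lemma}

\begin{proof}
Let $b\in\TT$. On the rankings in $\Sym_{[1,m]}$ that end with $q$, we have $b_\sigma=\lambda_q\sigma a+z_q$. Take $\sigma$ with $\sigma(m-1)=p$ and $\sigma(m)=q$. The gap-$i$ walls at $\sigma$ and at $\sigma s_{m-1}$ are opposite sides of a square if gap $m-1$ is active. Otherwise they coincide. In both cases $\lambda_p=\lambda_q$.

Let $\lambda$ be this common value. The target $b_\sigma-\lambda\sigma a$ lies in $\TT$ and equals $z_{\sigma(m)}$ on the window. By Lemma~\ref{lem:last} it is constant there.

For the last statement, a non-flat window has an active gap other than its last, and every larger window is non-flat. So a rigid non-flat window can be extended one position to the right. By mirror symmetry it can also be extended to the left.
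\end{proof}

\subsection{Minimal Non-Flat Windows}\label{app:minimal}

It remains to find one window that is rigid and non-flat.

\begin{lemma}[Three Positions]\label{lem:three}
A non-flat window of length three is rigid.
\end{lemma}

\begin{proof}
Both gaps are active. The six points $\sigma w$ form a convex hexagon whose sides correspond to the gap walls. Choose a nonzero $f\in L_I\cap\ker T$, and choose $Q$ with $\E_Qf\ne0$. The heights $\E_Q\sigma a$ are then not an affine function of $\sigma w$. So the upper hull of the lifted hexagon has an edge above a diagonal, and that diagonal is a wall.

The group $\Sym_3$ is transitive on the short diagonals and on the long diagonals. If the short diagonals are walls, any two consecutive sides lie in a triangle of walls, and we are done.

Suppose that the long diagonals are walls. The six vertices are not coplanar, and no three are collinear. So some four consecutive vertices are affinely independent. They form a cycle of walls, and by Lemma~\ref{lem:cycles}(a) its three consecutive sides have one ratio. The $3$-cycles rotate the hexagon by two steps. The three rotated triples of sides overlap and cover the hexagon, so all six ratios agree.
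\end{proof}

Call a window $[1,4]$ \emph{special} if $[1,3]$ and $[2,4]$ are flat and $(1\,4)e_2\ne e_2$. Its middle gap is then active, and by \eqref{eq:flat} it is not flat. The definition is mirror symmetric. For a ranking $\sigma$, write
\[
S=\{\sigma(1),\sigma(2)\},\qquad S'=\{\sigma(1),\sigma(3)\}.
\]

\begin{lemma}[Special Windows]\label{lem:special}
Let $[1,4]$ be special, and put $\rho=\Delta_1/\Delta_2$. Then $\Delta_3=\Delta_1$, and the pair $(1,3)$ is twisted if $\rho>0$. Let $J=[1,4]$, or let $J=[1,5]$ if gap $4$ exists and is inactive. Then there are functions $c_S$ indexed by pairs in $J$, with $\pi c_S=c_{\pi(S)}$ for $\pi\in\Sym_J$, such that
\begin{equation}\label{eq:pair}
\sigma e_2=c_S-c_{S'},\qquad\sigma a=(1+\rho)c_S+\rho c_{S'}+h\qquad(\sigma\in\Sym_J).
\end{equation}
The three functions $c_{12}+c_{34}$, $c_{13}+c_{24}$ and $c_{14}+c_{23}$ are distinct.
\end{lemma}

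\begin{proof}
To the directed Johnson edge $\{p,q\}\to\{p,r\}$ assign $\sigma e_2$, where $\sigma\in\Sym_J$ begins with $p,q,r$. This is well defined, because $s_4$ fixes $e_2$ when $|J|=5$. Reversing the edge changes the sign.

The assignment sums to zero around the triangle $\{12,13,23\}$, by \eqref{eq:flat} for $[1,3]$. It sums to zero around $\{12,13,14\}$, by \eqref{eq:flat} for $[2,4]$. Every triangle is a relabeling of one of these. Triangles generate the cycle space, since the Johnson graph is the graph of a hypersimplex, all of whose $2$-faces are triangles. So the assignment has the form $c_S-c_{S'}$. Normalizing $\sum c_S=0$ makes the family unique, and hence equivariant.

We have $0\ne e_2-(1\,4)e_2=(c_{12}+c_{34})-(c_{13}+c_{24})$. By symmetry, the three sums are distinct.

Put $\rho'=\Delta_3/\Delta_2$. By \eqref{eq:flat} for the two flat windows,
\[
e_1=\rho(c_{13}-c_{23}),\qquad e_2=c_{12}-c_{13},\qquad e_3=\rho'(c_{13}-c_{14}).
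\]
Let $D=c_{13}+c_{24}-c_{14}-c_{23}$, which is nonzero. Then
\[
\rho D=(1-s_3)e_1=(1-s_1)e_3=\rho'D.
\]
Thus $\rho'=\rho$, and $(1,3)$ is twisted if $\rho>0$. Finally, the formulas for $e_1,e_2,e_3$ show that $h=a-(1+\rho)c_{12}-\rho c_{13}$ is fixed by $s_1,s_2,s_3$. When $|J|=5$ it is also fixed by $s_4$.
\end{proof}

\begin{lemma}[A Fifth Position]\label{lem:five}
Suppose that $[1,4]$ is special with $\rho>0$, and that position $5$ exists. Then some window is rigid and non-flat.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:three} we may assume that $[3,5]$ is flat. We show that the non-flat window $J=[1,5]$ is rigid. Let $b\in\TT$.

\emph{Case 1: gap $4$ is active.} The pair $(1,3)$ is twisted, so $(1-s_1)e_3\ne0$. By \eqref{eq:flat}, $e_4$ is a nonzero multiple of $\pi e_3$ for some $\pi\in\Sym_{[3,5]}$. This $\pi$ commutes with $s_1$, so $(1,4)$ is twisted. Likewise, $e_2$ is a nonzero multiple of $\pi'e_1$ with $\pi'\in\Sym_{[1,3]}$. This $\pi'$ commutes with $s_4$, so $(2,4)$ is twisted. By Lemma~\ref{lem:cycles}(b), the four gap walls at each vertex have one ratio. Rigidity follows by connectedness.

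\emph{Case 2: gap $4$ is inactive.} We use \eqref{eq:pair} on $J$. Fix the top pair $S$. Among the six vertices with this top pair, the gap-$3$ walls form two triangles, which are joined by twisted squares. So all these walls have one ratio $\ell(S)$. Hence
\[
b_\sigma=\rho\,\ell(S)(c_{S'}-c_S)+f_S
\]
for some functions $f_S$. A gap-$2$ wall exchanges $S$ and $S'$ and has direction $c_S-c_{S'}$. Therefore $f_S-f_{S'}$ is a multiple of $c_S-c_{S'}$.

By \eqref{eq:pair}, $Tc_{pq}$ equals $\Delta_2(\one_p+\one_q)$ plus a fixed vector. So no three $c_S$ are collinear, and Lemma~\ref{lem:cycles}(c) gives $f_S=\theta c_S+f_0$. Subtract $\theta A/(1+2\rho)$ and a trivial target from $b$. We may then assume that
\begin{equation}\label{eq:mu}
b_\sigma=\mu(S)(c_{S'}-c_S),
\end{equation}
and it remains to show that $\mu=0$.

Write $x_S=\varphi(c_S)$. Neither the maximizers nor \eqref{eq:mu} are affected by a common shift of the $x_S$. After such a shift and a rescaling of $u$, we have $x_{pq}=u_p+u_q+\E_Qc_{pq}$, and the objective is $(1+\rho)x_S+\rho x_{S'}$. We construct a suitable tie.

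Choose $Q$ so that the three sums in Lemma~\ref{lem:special} have distinct expectations. Relabel so that $c_{12}+c_{34}$ has the largest. Solve the four independent linear equations
\[
x_{12}=x_{34}=0,\qquad x_{13}=x_{24},\qquad x_{14}=x_{23}
\]
for $u_1,\dots,u_4$. Then $x_{13},x_{24},x_{14},x_{23}$ are negative. A small generic perturbation of the form $(s,-s,s',-s')$ keeps them negative, and makes the four numbers $u_p+\E_Qc_{p5}$ distinct. Choose $u_5$ so that $\max_{p\le4}x_{p5}=0$. After a relabeling that preserves the partition $\{12,34\}$,
\[
x_{12}=x_{34}=x_{35}=0,\qquad\text{and the other seven entries are negative.}
\]

Now increase $u_1$ by $t\ge0$. Among rankings that do not have item $1$ in the first three positions, the best value stays $0$. It is attained by a ranking $\tau$ that begins with $3,4,5$, and $\varphi(b_\tau)=0$. Among the other rankings, the best value is negative at $t=0$, is continuous in $t$, and tends to infinity. Choose $t>0$ at which it equals $0$, and let $\sigma$ attain it. Both $\sigma$ and $\tau$ are then maximizers.

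Suppose that $x_S=x_{S'}$ for this $\sigma$. Then both are zero. One of $S,S'$ is a pair $\{1,p\}$, and $p\ne2$ because $x_{12}=t$. A ranking that begins with $1,2,p$ then has value $(1+\rho)t>0$, a contradiction.

So $x_S\ne x_{S'}$, and $\varphi(b_\sigma)=\varphi(b_\tau)=0$ gives $\mu(S)=0$. Relabeling this tie by all elements of $\Sym_J$ gives $\mu=0$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Suppose that $A$ is not additive. Then either $\TT=\{\lambda A+h(y):\lambda\in\R,\ h\in V\}$, or $n=4$ and $A$ has the form \eqref{eq:exception}.
\end{proposition}

\begin{proof}
The full window is not flat. By Lemma~\ref{lem:extend}, the first alternative holds as soon as some window is rigid and non-flat. Take a minimal non-flat window $I=[1,m]$. Then $m\ge3$. If $m=3$, apply Lemma~\ref{lem:three}. So let $m\ge4$.

Suppose that none of the gaps $2,\dots,m-2$ is active. Both end gaps must then be active, since $I$ is not flat. The window $[1,m-1]$ has one active gap and is therefore rigid. By Lemma~\ref{lem:extend}, $I$ is rigid.

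Now suppose that some gap $i\in[2,m-2]$ is active. By minimality, $[1,m-1]$ and $[2,m]$ are flat.

We claim that some permutation of $I\setminus\{i,i+1\}$ moves $e_i$. If not, we can define $r_{pq}=\sigma e_i$ using any $\sigma\in\Sym_I$ with $\sigma(i)=p$ and $\sigma(i+1)=q$. By \eqref{eq:flat} and relabeling,
\[
r_{pq}=-r_{qp},\qquad r_{pq}+r_{qk}+r_{kp}=0.
\]
So the $r_{pq}$ span an $\Sym_I$-invariant space of dimension at most $m-1$. By \eqref{eq:flat} for the two flat windows, this space contains every $e_j$ with $j<m$. Then $I$ is flat, a contradiction.

On the other hand, \eqref{eq:flat} shows that $e_i$ is fixed by all permutations of $[1,m-1]\setminus\{i,i+1\}$, and by all permutations of $[2,m]\setminus\{i,i+1\}$. For $m\ge5$ these two sets overlap, so their permutations generate all permutations of $I\setminus\{i,i+1\}$. Hence $m=4$, $i=2$, and $I$ is special.

If $\rho=0$, then $I$ has one active gap and is rigid. If $\rho>0$ and $n\ge5$, apply Lemma~\ref{lem:five} or its mirror image. If $\rho>0$ and $n=4$, then \eqref{eq:pair} is the form \eqref{eq:exception}.
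\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:four}}\label{app:main}

\begin{proof}
Let $A$ be non-additive, and exclude the case that $n=4$ and $A$ has the form \eqref{eq:exception}. If $A$ controls $B$, then $N(B)=0$. Lemma~\ref{lem:ties} and Proposition~\ref{prop:rigid} give $B=\lambda A+h$. By (F), some law in $\PP$ gives some ranking positive $A$-regret, so $\lambda\ge0$. This proves Theorem~\ref{thm:main} and one direction of Theorem~\ref{thm:four}.

For the converse, let $n=4$ and let $A$ be non-additive of the form \eqref{eq:exception}. Fix any law $P$ and put $x_S=\E_Pc_S$. The six pairs form three complementary couples. Let $t_1\ge t_2\ge t_3$ be the maxima of $x$ over these couples. The possible values of $(S,S')$ are exactly the ordered choices of two pairs from different couples. The objective is
\[
(\alpha-\beta)x_S+\beta(x_S+x_{S'})\le(\alpha-\beta)t_1+\beta(t_1+t_2),
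\]
and the bound is attained. Every optimal ranking therefore has $x_S=t_1$. So $A$ controls the target $c_S$.

This target is nontrivial, since $A$ is. Gap $1$ is inactive for it. Gap $1$ is active for $A$, because $c_{13}=c_{23}$ would make all $c_S$ equal. Hence the target is not a rescaling of $A$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:stable} and~\ref{thm:additive}}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For $\lambda\ge0$ we have $\Reg_B\le\lambda\Reg_A+\|B-\lambda A\|$. This is the upper bound.

By Lemma~\ref{lem:ties} and Proposition~\ref{prop:rigid}, the seminorms $N(B)$ and $d(B)=\min_{\lambda\in\R}\|B-\lambda A\|$ have the same kernel. The space of targets is finite-dimensional. So there is $C_1=C_1(A,\PP)$ with
\[
d(B)\le C_1N(B)\le C_1\Psi_{A\to B}(0).
\]
By (F) and continuity, there are rankings $\sigma,\tau$ and a number $\varepsilon_0\in(0,\|A\|]$ with the following property. For each $\varepsilon'\in[0,\varepsilon_0]$, some $P\in\PP$ makes $\sigma$ optimal for $A$ and gives $\tau$ an $A$-regret of exactly $\varepsilon'$. Put $C_2=\|A\|/\varepsilon_0$, and let $\lambda$ attain $d=d(B)$.

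If $\lambda\ge0$, take $\varepsilon'=\min(\varepsilon,\varepsilon_0)\ge\varepsilon/C_2$. The $B$-regret of $\tau$ is at least $\lambda\varepsilon'-d$. Hence
\[
\lambda\varepsilon+d\le C_2\bigl(\Psi_{A\to B}(\varepsilon)+d\bigr)+d.
\]
If $\lambda<0$, take $\varepsilon'=\varepsilon_0$. The $B$-regret of $\sigma$ is at least $|\lambda|\varepsilon_0-d$. Hence
\[
\|B\|\le|\lambda|\,\|A\|+d\le C_2\bigl(\Psi_{A\to B}(0)+d\bigr)+d.
\]
In both cases the minimum in the theorem is at most $(C_2+C_1C_2+C_1)\Psi_{A\to B}(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
If $A$ controls $B$, Lemmas~\ref{lem:ties} and~\ref{lem:walls} give \eqref{eq:edges} with real ratios. At an active gap, (F) makes $\sigma$ optimal and $\sigma s_i$ suboptimal, so $\lambda(\sigma,i)\ge0$. At an inactive gap both sides vanish, and we take $\lambda(\sigma,i)=0$.

Conversely, assume \eqref{eq:edges} and fix $P$. Let $\sigma^*$ sort the numbers $\E_Pg_p$ in decreasing order. Any $\sigma$ can be turned into $\sigma^*$ by adjacent swaps that do not decrease $\E_PA$. Each such swap increases $\E_PB$ by between $0$ and $C$ times the increase in $\E_PA$. So $\sigma^*$ is optimal for both, and $\Reg_B\le C\,\Reg_A$. For equality, choose $(\sigma,i)$ attaining $C$, and evaluate $\sigma s_i$ along the path in (F).

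Let $B(\sigma,\cdot)=\sigma b$ be a ranking metric. Then \eqref{eq:edges} is equivalent to
\[
b-s_ib=\lambda_i(\omega_i-\omega_{i+1})(g_i-g_{i+1})\quad\text{for all $i$, with }\lambda_i\ge0.
\]
Choose $\omega'$ with $\omega'_i-\omega'_{i+1}=\lambda_i(\omega_i-\omega_{i+1})$. The displayed condition says exactly that $b-\sum_i\omega'_ig_i$ is invariant. This is the stated form.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:standard} and Proposition~\ref{prop:floors}}\label{app:standard}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
By Theorems~\ref{thm:main} and~\ref{thm:additive}, an additive and a non-additive metric from the list are never related.

Two non-additive metrics would have to be rescalings of each other. Different cutoffs give different sets of active gaps. At equal cutoffs, the swap gains \eqref{eq:swap} at $i=2$ are not proportional.

For two additive metrics, \eqref{eq:edges} requires their functions $\gamma$ to be proportional on $\{1,\dots,n-1\}$. Normalized to equal $1$ at $j=1$, these functions are
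\[
1,\qquad\frac1j,\qquad\frac{n-1}{j(n-j)},\qquad\frac1{Z_{\min(j,k)}}.
\]
Only the first is constant, and only the third fails to be monotone. The second differs from the fourth at $j=2$. The different cutoffs of the fourth differ at $j=n-1$. It remains to compare two precisions or two recalls. These have disjoint sets of active gaps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floors}]
Each user type below has a deterministic set of relevant items.

\emph{The AUC row and column.} With probability $t$ the relevant set is $\{1\}$, and otherwise it is $\{2,\dots,n\}$. Only the position $j$ of item $1$ matters. The expected AUC is
\[
\frac{t(n-j)+(1-t)(j-1)}{n-1}.
\]
For the second type, NDCG and MAP equal $1-O(\log n/n)$ for all $j$. Its MRR is $1/2$ for $j=1$ and is $1$ otherwise.

At $t=1/2$ every ranking is AUC-optimal. Comparing $j=n$ with $j=1$ gives the limits $1/2$, $1/2$ and $1/4$. At $t=n^{-1/2}$ and for large $n$, NDCG and MAP are maximized at $j=1$, and MRR at $j=2$. The AUC regret of these rankings tends to $1$.

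\emph{The rest of the MRR row.} Take one type with $K$ relevant items. Put one of them first and the others last. This ranking is MRR-optimal. As $n\to\infty$, its NDCG tends to $1/Z_K$ and its MAP tends to $1/K$. Now let $K\to\infty$.

\emph{NDCG to MAP, and NDCG or MAP to MRR.} Take two equally likely disjoint sets of size $K$. The \emph{block} ranking lists one set and then the other. The \emph{alternating} ranking interleaves them. Both are NDCG-optimal.

The block ranking is also MAP-optimal. To see this, let $N_i$ count the relevant items in the first $i$ positions. Summation by parts gives
\[
K\cdot\mathrm{MAP}=\sum_{i=1}^n(r_i-r_{i+1})\binom{N_i+1}{2},\qquad r_{n+1}=0.
\]
The counts of the two types are each at most $K$, and their sum is at most $i$. By convexity, the block ranking maximizes the expectation of every term.

Its MRR is $\frac12+\frac1{2K+2}$, against $\frac34$ for the alternating ranking. As $K\to\infty$, the MAP of the block ranking tends to $1-\frac12\ln2$, and that of the alternating ranking tends to $\frac12$. This gives the three entries.

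\emph{MAP to NDCG.} The relevant set is $\{1\}$ with probability $5/13$ and $\{2,3\}$ otherwise. By monotonicity, some MAP-optimal ranking lists these three items first. With item $1$ at position $1$, $2$ or $3$, the expected MAP is $29/39$, $55/78$ or $29/39$. So position $3$ is MAP-optimal. Its NDCG is below that of position $1$ by
\[
\frac1{13}\Bigl(\frac52-\frac{4}{1+1/\log_23}\Bigr)>0.003.\qedhere
\]
\end{proof}

\end{document}
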